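# A Second-order Lower Bound for Eigenvector Estimation in the Generalized Spiked Covariance Model with Smooth Symmetric Entries and Large Aspect Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\times n$ data $TX$ with $p/n\to c$, Pu, Zhang, Hu and Bai study the limit and the $n^{-1/2}$ fluctuations of the overlap between a spiked eigenspace and the sample eigenvectors. We ask whether another estimator can do better. We assume that the entries of $X$ have a known smooth, symmetric, light-tailed density, that the spike is separated from the other population eigenvalues, and that $T$ is invertible with unknown singular vectors. If $c$ exceeds a constant depending only on the density, then no estimator gains more than $O(1/n)$ over the sample eigenvectors, on average over the singular vectors and hence in the worst case. The bulk spectrum may be any bounded one, finitely many spikes may diverge polynomially, and the fourth moment need not be Gaussian. A restriction on $c$ is necessary. For every non-Gaussian density in the class, a simple spike, a well-conditioned $T$ and small $c$, we construct an estimator whose asymptotic risk is at most $2/(1+I_\rho)+O(c^{1/8})$ times that of the sample eigenvector, where $I_\rho>1$ is the Fisher information of the density.

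## 1. Introduction

Principal component analysis (PCA) estimates the eigenvectors of a population covariance matrix by those of the sample covariance matrix. When the dimension is comparable to the sample size, it is inconsistent for bounded spikes, and random matrix theory describes its error precisely. That theory does not say whether the error could be avoided by using more of the data than the sample covariance matrix.

Let $X=(x_{ij})$ be a real $p\times n$ matrix with i.i.d. standardized entries. Let $T=VDU^*$, where $U,V$ are orthogonal and $D$ is positive diagonal. We observe $Y=TX$ and put
$$\Sigma=TT^*=\sum_{j=1}^p\sigma_jv_jv_j^*,\qquad B=\frac1nYY^*=\sum_{i=1}^pl_if_if_i^*,$$
with the eigenvalues in decreasing order.

Johnstone [18] introduced the case where $\Sigma$ is a finite-rank perturbation of the identity. The phase transition of its extreme eigenvalues was found by Baik, Ben Arous and Péché [5] and by Baik and Silverstein [6]. Bai and Yao [4] allowed a general bulk spectrum, and Jiang and Bai [16] obtained eigenvalue fluctuations for a general $T$.

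For eigenvectors, Paul [20] found the limiting overlap in the Gaussian case. Bao, Ding, Wang and Wang [8] found its fluctuations for non-Gaussian entries when $\Sigma-I$ has finite rank. Pu, Zhang, Hu and Bai [22] consider a general bulk and arbitrary $U,V$. They give a law of large numbers and a central limit theorem (CLT) for
$$\|\xi_i\|^2=\sum_{j\in\mathcal J}\langle v_j,f_i\rangle^2,$$
where $\mathcal J$ is the index set of a spike.

Less is known about optimality. The minimax bounds of Birnbaum, Johnstone, Nadler and Paul [11], Cai, Ma and Wu [13] and Wahl [24] give rates in Gaussian models, where $B$ is a sufficient statistic. For non-Gaussian entries $B$ is not sufficient. Perry, Wein, Bandeira and Moitra [21] showed that transforming the entries improves on PCA for spiked Wigner matrices, and Jung, Chung and Lee [19] showed the same for $T=\Sigma^{1/2}$ with one spike. These methods use the basis in which the noise has independent coordinates. In the model of [22], that basis is unknown.

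We show that the value of non-Gaussianity then depends on the aspect ratio. Under the assumptions below, we prove the following.

- **For large $c$, neither the limit nor the fluctuations of PCA can be improved uniformly in $T$.** Even an estimator that knows $D$ and the law of the entries gains at most $O(1/n)$ in overlap (Theorem 2.1 and Corollary 2.3). To our knowledge, no published bound identifies even the first-order optimal overlap for a given non-Gaussian law with unknown $U,V$ and $p\asymp n$.
- **For small $c$, every non-Gaussian law in the class allows a first-order improvement.** This holds uniformly in $U$ and $V$, for a simple spike and a well-conditioned $T$ (Theorem 3.1).
- **Moment conditions alone do not give the Haar-averaged bound.** It fails for Rademacher entries at every $c>1$ (Example 4.3).

Let $\phi$ be the standard normal density. Our assumptions are as follows.

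**Assumption 1.** The $x_{ij}$ are i.i.d. with variance one and a positive, even density $\rho$ that does not depend on $n$. The ratio $h=\rho/\phi$ has bounded continuous derivatives of orders $0,\dots,6$. The functions $(\log\rho)''$ and $(\log\rho)'''$ are bounded, and $\limsup_{|t|\to\infty}(\log\rho)''(t)<0$.

**Remark 1.1.** Every bounded symmetric law satisfies Assumption 1 after an arbitrarily small Gaussian smoothing and a rescaling; see Example 4.1.

**Assumption 2.** There are constants $\tau\in(0,1)$ and $M$ such that $\sigma_p>0$, $\sigma_{M+1}\le1/\tau$ and $\sigma_1\le n^{1/\tau}$. The spike of interest, $d^2\ge\tau$, is an eigenvalue of $\Sigma$ with index set $\mathcal J$ and multiplicity $m\le M$. It satisfies $|\sigma_j/d^2-1|\ge\tau$ for all $j\notin\mathcal J$.

**Assumption 3.** $p/n\to c\in(0,\infty)$.

**Assumption 4.** We have $\sigma_1\le1/\tau$, the empirical spectral distribution of $\Sigma$ tends to $H$, the spike $d^2$ is fixed, and $\psi'(d^2)>0$, where
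$$\psi(x)=x\Big(1+c\int\frac t{x-t}\,dH(t)\Big).$$

**Remark 1.2.** Assumption 4 is used only in the corollaries, to identify the relevant sample eigenvectors and their limiting overlap.

Section 2 states the lower bound. Section 3 constructs the improved estimator and draws the minimax conclusions. Section 4 gives examples, Section 5 contains the proofs, and Section 6 concludes.

All matrices are real, and $*$ is the transpose. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, but keep the notation $\|\xi_i\|$ of [22]. Scalar functions act entrywise. The diagonal part of a matrix $N$ is $\operatorname{diag}N$.

## 2. Main results

Fix $D$ and let $\mathcal T=\{VDU^*:U,V\in O(p)\}$. Write $\mathrm E_T$ for the expectation at a given $T$. In the *Haar model*, $U$ and $V$ are Haar distributed and $U,V,X$ are independent.

The target is the projection $P=\sum_{j\in\mathcal J}v_jv_j^*$. An *estimator* is a rank-$m$ orthogonal projection $\hat P$ computed from $Y$. It may use $\rho$, $D$ and independent randomness. Its overlap is $\operatorname{tr}\hat PP$, which equals $\sum_{i\in\mathcal J}\|\xi_i\|^2$ for PCA. When $m=1$ we write $P=vv^*$ and $\hat P=\hat v\hat v^*$.

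For $\delta>0$ define
$$\psi_n=d^2\Big(1+\frac1n\sum_{j\notin\mathcal J}\frac{\sigma_j}{d^2-\sigma_j}\Big),\qquad \mathcal I=\{i:|l_i-\psi_n|<\delta d^2\}.$$

**Theorem 2.1.** *For every $\rho$ satisfying Assumption 1 there is $c_0=c_0(\rho)<\infty$ with the following property. Suppose that Assumptions 2 and 3 hold with $c>c_0$, and fix $\delta>0$. In the Haar model, for all large $n$ and every estimator $\hat P$,*
$$\mathrm E\Big(\operatorname{tr}\hat PP-\sum_{i\in\mathcal I}\|\xi_i\|^2\Big)_+\le\frac Cn,\tag{2.1}$$
*where $C$ depends only on $\rho,c,\tau,M,\delta$. More generally, let $\Lambda\in[1,\infty]$ be deterministic. The same expectation, restricted to the event that $l_i\le\Lambda$ for all $i\notin\mathcal I$, is at most $Cn^{-1}\min(1,\Lambda/d^2)$.*

**Remark 2.2.** Because of the positive part, (2.1) compares the two overlaps on the same sample, and losses on some samples cannot offset gains on others. The order $1/n$ cannot be improved in general; see Example 4.2.

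**Corollary 2.3.** *Suppose that Assumptions 1–4 hold with $c>c_0(\rho)$. Every sequence of estimators satisfies*
$$\operatorname{tr}\hat PP\le\sum_{i\in\mathcal J}\|\xi_i\|^2+O_P(1/n),\tag{2.2}$$
*both in the Haar model and along some deterministic sequence $T_n\in\mathcal T$. In either case, if $\sqrt n(\sum_{i\in\mathcal J}\|\xi_i\|^2-\nu_n)$ converges in law to $\zeta$ for some centering $\nu_n$, then for every $t$,*
$$\limsup_{n\to\infty}\Pr\big(\sqrt n(\operatorname{tr}\hat PP-\nu_n)\ge t\big)\le\Pr(\zeta\ge t).$$

Thus a CLT for the sample eigenvectors is also a stochastic upper bound for all estimators.

**Remark 2.4.** Suppose that $d^2\to\infty$ and that all other eigenvalues of $\Sigma$ are bounded. By Weyl's inequality for singular values, with probability tending to one, $\mathcal I=\mathcal J$ for $\delta=1/2$ and the remaining $l_i$ are bounded by a constant. Theorem 2.1 then gives (2.2) with the smaller error $O_P(1/(nd^2))$.

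## 3. Statistical inference

We now show that $c_0(\rho)$ must be positive for every non-Gaussian $\rho$. Let $m=1$ and $I_\rho=\int\rho'^2/\rho>1$. With $x\sim\rho$, put
$$s=\frac{h'}h,\qquad g=-\frac s{I_\rho-1},\qquad\kappa=\mathrm Ex^2g'(x)-1,\qquad\alpha=\frac{I_\rho-1}{I_\rho+1}.$$
Given a current estimate $\hat T$ and a batch of columns $y_j$ of $Y$, set $\hat x_j=\hat T^{-1}y_j$ and form the batch averages
$$\hat S=\operatorname{ave}\hat x_j\hat x_j^*,\qquad\hat\Psi=\operatorname{ave}g(\hat x_j)\hat x_j^*-\frac\kappa2\operatorname{diag}(\hat S-I).$$

Let $k=\lceil\log_2(1/c)\rceil$. Split the sample into $k+1$ batches of size $n_0=\lfloor c^{1/4}n\rfloor$ and a last batch containing the remaining $n_1$ columns.

1. On the first batch, choose $\hat T\in\mathcal T$ to minimize the largest, over the $p$ coordinates, of the Kolmogorov distances between $\rho$ and the empirical law of that coordinate of $\hat x_j$.
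2. On each of the next $k$ batches, replace $\hat T^{-1}$ by $(I-\hat\Psi\hat S^{-1})\hat T^{-1}$.
3. On the last batch, compute
$$\Theta=I+(1-\alpha)(\hat S-I)+\alpha(\hat\Psi+\hat\Psi^*),\qquad\hat\Sigma=\hat T\Theta\hat T^*.$$
Let $\hat v$ be the unit eigenvector of $\hat\Sigma$ with the same index as $v$.

If a required inverse does not exist, return any unit vector.

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold, $\rho$ is not Gaussian, $m=1$, and $\tau\le\sigma_p\le\sigma_1\le1/\tau$. There are $c_1>0$ and $C$, depending only on $\rho$ and $\tau$, such that for $c\le c_1$,*
$$\sup_{T\in\mathcal T}\mathrm E_T\big(1-\langle\hat v,v\rangle^2\big)\le\Big(\frac2{1+I_\rho}+Cc^{1/8}\Big)b_n+o(1),\qquad b_n=\frac1n\sum_{j\notin\mathcal J}\frac{d^2\sigma_j}{(d^2-\sigma_j)^2}.$$

One-step corrections based on the score are classical in fixed-dimensional independent component analysis [1, 14], whose information matrix suggests the constant $2/(1+I_\rho)$. Auddy and Yuan [2] showed that a sample size linear in $p$ suffices for approximate demixing. Theorem 3.1 keeps the constant, up to $O(c^{1/8})$, in the presence of order $p^2$ nuisance parameters with $p\asymp n$. Step 1 is an exhaustive search, and we make no computational claim.

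Let $\mathcal R_n=\inf_{\hat v}\sup_{T\in\mathcal T}\mathrm E_T(1-\langle\hat v,v\rangle^2)$ be the minimax risk. Let $\nu=d^2\psi'(d^2)/\psi(d^2)$, which is the limiting overlap in [22].

**Corollary 3.2.** *Suppose that Assumptions 1–4 hold and $m=1$.*

1. *If $c>c_0(\rho)$, then $\mathcal R_n\to1-\nu$, and PCA is asymptotically minimax.*
2. *If $\rho$ is not Gaussian, $\sigma_p\ge\tau$, and $c$ is small enough in terms of $\rho$ and $\tau$, then*
$$\limsup_{n\to\infty}\mathcal R_n\le\Big(\frac2{1+I_\rho}+Cc^{1/8}\Big)(1-\nu)<1-\nu.$$

## 4. Examples

**Example 4.1 (admissible laws).** Let $x=\sqrt{1-t}\,x_0+\sqrt t\,\zeta$ with $0<t<1$. Here $x_0$ is standard normal, and $\zeta$ is independent, bounded and symmetric with variance one. Then
$$(\log\rho)''(y)=-\frac1{1-t}+\frac t{(1-t)^2}\operatorname{Var}(\zeta\mid x=y).$$
The conditional variance is bounded. It tends to zero as $|y|\to\infty$, since the conditional law concentrates at an end of the support. The third derivative is a multiple of a conditional third cumulant, so it is bounded. Finally, each derivative of $\rho$ is at most $C\exp(-y^2/(2-2t)+C|y|)$ in absolute value. Hence Assumption 1 holds.

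**Example 4.2 (a subcritical spike).** Let $\Sigma=I+(d^2-1)vv^*$ with fixed $1<d^2<1+\sqrt c$, under Assumptions 1 and 3 with $c>c_0(\rho)$. Then $l_1\to(1+\sqrt c)^2$ by [6], whereas
$$\psi_n\to(1+\sqrt c)^2+\frac{(d^2-1-\sqrt c)^2}{d^2-1}.$$
For small $\delta$, the set $\mathcal I$ is therefore empty with probability tending to one. By Theorem 2.1, every estimator has $\langle\hat v,v\rangle^2=O_P(1/n)$ in the Haar model. A random guess has mean overlap $1/p$, so the order in (2.1) is attained.

**Example 4.3 (regularity is needed).** Take Rademacher entries, $c>1$, and $\Sigma=I+(d^2-1)vv^*$ with any fixed $d^2>1$, in the Haar model. Let $u$ be the first column of $U$ and $\eta=X^*u$. Then
$$Y^*Y=X^*X+(d^2-1)\eta\eta^*.$$
With probability tending to one, $X$ has rank $n$. Given such an $X$, the vector $\eta$ has a density.

Suppose there were a second way to write $Y^*Y$ as an integer matrix plus $(d^2-1)\eta'\eta'^*$. Then $\eta$ would lie in the range of a nonzero integer matrix of rank at most two. There are countably many such ranges, so for $n\ge3$ this has probability zero. Thus $Y$ determines $\pm\eta$.

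Concentration of the uniform vector $u$ gives $|\eta|^2/n\to1$ and $|X\eta|^2/n^2\to1+c$ in probability. The estimator $\hat v=Y\eta/|Y\eta|$ therefore satisfies
$$\langle\hat v,v\rangle^2=\frac{d^2|\eta|^4}{|X\eta|^2+(d^2-1)|\eta|^4}\xrightarrow{P}\frac{d^2}{d^2+c}.$$
This exceeds the limiting overlap of PCA, which is less than $(d^2-1)/(d^2-1+c)$. It is positive even for a subcritical spike.

## 5. Proofs of the main results

We prove Theorem 2.1 by integrating by parts in the posterior law of $V$. Non-Gaussianity contributes a single error term, the relative score of a randomly rotated copy of $X$. Most of the work is to bound this score.

### 5.1. Preliminaries

A probability measure $\mu$ satisfies $\mathrm{LSI}(\gamma)$ if $\operatorname{Ent}_\mu F^2\le2\gamma\,\mathrm E_\mu|\nabla F|^2$ for all $F$. We use the following standard facts [7]. The inequality tensorizes, and it holds when the potential has Hessian at least $1/\gamma$. Up to the constant, it is preserved by bounded perturbations of the potential and by Lipschitz maps. It implies sub-Gaussian concentration of Lipschitz functions, together with
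$$\|F-\mathrm EF\|_{L^q}\le C_q\sqrt\gamma\,\|\nabla F\|_{L^q}\qquad(q\ge2,\ C_2=1),\tag{5.1}$$
$$\mathcal W_2(\pi,\mu)^2\le\gamma^2\int\Big|\nabla\log\frac{d\pi}{d\mu}\Big|^2d\pi.\tag{5.2}$$
Here $\mathcal W_2$ is the quadratic Wasserstein distance, and (5.2) uses the Otto–Villani theorem.

Under Assumption 1, $-\log\rho$ is a uniformly convex function plus a bounded one. To see this, add to it a suitable even function whose second derivative has compact support and integral zero. Consequently, all measures proportional to $\rho(t)e^{yt-\varepsilon t^2}$, with $y\in\mathbb R$ and $\varepsilon\ge0$, satisfy $\mathrm{LSI}(\gamma)$ for a single $\gamma=\gamma(\rho)$.

The function $s(t)=h'(t)/h(t)=t+(\log\rho)'(t)$ is odd and Lipschitz, and $\mathrm E\,xs(x)=0$.

Finally, let $(a_j,b_j)$, $j\le N$, be i.i.d. pairs of vectors in $\mathbb R^k$ with bounded sub-Gaussian norms. Bernstein's inequality and a net argument [23, Chapter 4] give
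$$\Pr\Big(\Big\|\frac1N\sum_ja_jb_j^*-\mathrm Ea_1b_1^*\Big\|>\varepsilon\Big)\le2e^{-\varepsilon^2N/C}\qquad\text{if }C\sqrt{k/N}\le\varepsilon\le1.\tag{5.3}$$

### 5.2. Proof of Theorem 2.1

Let $O$ be a Haar orthogonal matrix independent of $X$, and let $p>n$. Put
$$Z=O^*X,\qquad W=Z^*Z=X^*X,\qquad S=W/p.$$
Relative to the standard Gaussian law, $Z$ has density $\mathrm E_O\prod_{i,j}h((OZ)_{ij})$. This is a bounded, positive, $C^1$ function $L_p(W)$ of the positive definite matrix $W$. It is also the density of $W$ relative to the Wishart law. Define the symmetric matrix $A=A_p(W)$ by
$$d\log L_p=\tfrac12\operatorname{tr}(A\,dW),$$
so that $\nabla_Z\log L_p(Z^*Z)=ZA$.

**Lemma 5.1.** *Under Assumption 1, there are $c_0$ and $C$, depending only on $\rho$, such that $\mathrm E\|ZA\|_F^2\le Cn$ whenever $p\ge c_0n$.*

Without the rotation, this relative Fisher information equals $(I_\rho-1)np$. The closest published result we know is the entropic CLT of Bubeck and Ganguly [12], which compares $W$ with a Gaussian Wigner matrix when $p\gg n^3\log^2p$. A related universal phase in matrix denoising is predicted in [9].

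We need two auxiliary lemmas. For a symmetric $n\times n$ matrix $K$ of small norm, define the probability measure and its second moment matrix
$$\mu_K(dx)\propto e^{-x^*Kx/2}\rho^{\otimes n}(x)\,dx,\qquad\chi(K)=\int xx^*\,d\mu_K.$$
Until Lemma 5.1 is proved, constants depend only on $\rho$ unless stated otherwise.

**Lemma 5.2.** *There is $\varepsilon_0\in(0,1/2]$ such that, whenever $\|K\|,\|K'\|\le\varepsilon_0$, the measure $\mu_K$ satisfies $\mathrm{LSI}(C)$, $\|\chi(K)\|\le C$, and*
$$\|K-K'\|_F\le C\|\chi(K)-\chi(K')\|_F.\tag{5.4}$$

*Proof.* For the first claim we use the argument of Bauerschmidt and Bodineau [10]. Let $K_0=2\varepsilon_0I-K$, whose spectrum lies in $[\varepsilon_0,3\varepsilon_0]$. Since
$$e^{-x^*Kx/2}\propto e^{-\varepsilon_0|x|^2}\int e^{y^*x-y^*K_0^{-1}y/2}\,dy,$$
$\mu_K$ is a mixture of the product measures $\rho_y\propto e^{y^*x-\varepsilon_0|x|^2}\rho^{\otimes n}$. Each of them satisfies $\mathrm{LSI}(\gamma)$. The potential of the mixing law has Hessian at least $1/(3\varepsilon_0)-\gamma$, which is at least one for small $\varepsilon_0$.

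Put $\bar F(y)=(\int F^2d\rho_y)^{1/2}$. Its gradient is $\bar F/2$ times the difference between the means of $F^2\rho_y/\bar F^2$ and $\rho_y$. By (5.2), $|\nabla\bar F|^2\le\gamma^2\int|\nabla F|^2d\rho_y$. Decomposing the entropy over the mixture gives $\mathrm{LSI}(\gamma+\gamma^2)$. Since $\mu_K$ is even, (5.1) bounds $\|\chi(K)\|$.

Let $\mathcal H$ be the potential of $\mu_K$, so that $\|\nabla^2\mathcal H\|\le C$. For a unit vector $w$, integration by parts gives $\mathrm E(w^*x)(w^*\nabla\mathcal H)=1$ and $\mathrm E(w^*\nabla\mathcal H)^2\le C$. Hence $\chi(K)\succeq I/C$.

For symmetric $N$, put $\zeta=(Nx)^*\nabla\mathcal H-\operatorname{tr}N$. Integration by parts gives $\mathrm E\zeta=0$ and
$$\mathrm E[\zeta\,x^*Nx]=2\mathrm E|Nx|^2\ge\|N\|_F^2/C,$$
$$\mathrm E\zeta^2=\operatorname{tr}N^2+\mathrm E(Nx)^*\nabla^2\mathcal H\,Nx\le C\|N\|_F^2.$$
By Cauchy–Schwarz, $\operatorname{Var}_{\mu_K}(x^*Nx)\ge\|N\|_F^2/C$. Now take $N=K'-K$ and integrate
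$$\frac d{dt}\operatorname{tr}N\chi(K+tN)=-\tfrac12\operatorname{Var}_{\mu_{K+tN}}(x^*Nx)$$
over $[0,1]$. This gives (5.4). ∎

The next lemma is a cavity estimate. El Alaoui and Gaitonde [15] prove a Frobenius bound of the same kind for the Sherrington–Kirkpatrick model.

**Lemma 5.3.** *Let $\mathcal A=\{\|S-I\|\le\varepsilon_0/2\}$. If $p/n$ is large enough, then*
$$\mathrm E\big[\|\chi(S^{-1}-I)-S\|_F^2;\mathcal A\big]\le Cn/p.$$

*Proof.* Fix $p$. Write $\mathcal F=\chi(S^{-1}-I)-S$ and $e_n=\mathrm E[\|\mathcal F\|_F^2;\mathcal A]$, with $e_0=e_{-1}=0$. Let $X_1,\dots,X_n$ be the columns of $X$. In this proof, $\langle\cdot\rangle$ denotes the average over $u\in\mathbb R^p$ with density proportional to
$$e^{-p|u|^2/2}\prod_{b=1}^nh(u^*X_b).$$
Under this law, $x=X^*u$ has distribution $\mu_{S^{-1}-I}$. Moreover $u=XW^{-1}x+u_\perp$, where $u_\perp$ is an independent Gaussian vector orthogonal to the columns. On $\mathcal A$, the law of $\sqrt p\,u$ is therefore even and satisfies $\mathrm{LSI}(C)$, and
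$$\langle|u|^2\rangle=1+p^{-1}\operatorname{tr}(S^{-1}\mathcal F).$$
Let $u'$ be an independent copy of $u$, and let $q=u^*u'$. By (5.1), on $\mathcal A$,
$$\langle(|u|^2-1)^2\rangle\le\frac Cp+\frac{Cn}{p^2}\|\mathcal F\|_F^2,\qquad\Big\langle q^4+\Big(\sum_iu_i^4\Big)^2\Big\rangle\le\frac C{p^2},\qquad\langle q^2\mid u\rangle\le\frac{C|u|^2}p.\tag{5.5}$$

Two Gaussian integrations by parts give $\mathcal F=S\Gamma S$, where
$$\Gamma_{aa}=\langle h''(x_a)/h(x_a)\rangle,\qquad\Gamma_{ab}=\langle s(x_a)s(x_b)\rangle\quad(a\ne b).$$
For $j=1,2$, let $\langle\cdot\rangle_j$ and $\mathcal A_j\supset\mathcal A$ be defined from the first $n-j$ columns. On $\mathcal A$ we have $\langle(u^*X_b)^2\rangle_j\le C|X_b|^2/p\le C$. Since $h$ is positive and continuous, Chebyshev's inequality shows that
$$\langle h(u^*X_n)\rangle_1\ge1/C,\qquad\langle h(u^*X_{n-1})h(u^*X_n)\rangle_2\ge1/C.$$
These are the denominators that appear when $\Gamma_{nn}$ and $\Gamma_{n-1,n}$ are written in terms of $\langle\cdot\rangle_1$ and $\langle\cdot\rangle_2$. Integrating out the removed columns gives
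$$\mathrm E[\Gamma_{nn}^2;\mathcal A]\le C\,\mathrm E[\langle k_2\rangle_1;\mathcal A_1],\qquad\mathrm E[\Gamma_{n-1,n}^2;\mathcal A]\le C\,\mathrm E[\langle k_1^2\rangle_2;\mathcal A_2],$$
where $k_j=\mathrm E_y\,h^{(j)}(u^*y)h^{(j)}(u'^*y)$ and $y\sim\rho^{\otimes p}$.

The first three moments of $\rho$ are Gaussian. By Lindeberg replacement, making $y$ Gaussian changes $k_j$ by at most $C\Delta$, where $\Delta=\sum_i(u_i^4+u_i'^4)$.

Let $m_j(t)=\int h^{(j)}(\sqrt t\,y)\phi(y)\,dy$. By parity, $m_1=m_3=0$. Also $m_2(1)=\int(y^2-1)\rho(y)\,dy=0$ and $m_2'=m_4/2$, so
$$|m_2(t)|\le C\min(1,|t-1|).$$
Differentiating the Gaussian version of $k_j$ in the covariance $q$, with the variances fixed, raises $j$ by one. Taylor expansion at $q=0$ therefore gives
$$|k_1|\le C\big(|q|\min(1,\big||u|^2-1\big|)+q^2+\Delta\big),$$
$$|k_2|\le C\big(\big||u|^2-1\big|\,\big||u'|^2-1\big|+q^2+\Delta\big).$$
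Apply (5.5) to $\langle\cdot\rangle_j$, using $t\min(1,|t-1|)^2\le2(t-1)^2$. This yields
$$\mathrm E[\Gamma_{nn}^2;\mathcal A]\le C\Big(\frac1p+\frac{ne_{n-1}}{p^2}\Big),\qquad\mathrm E[\Gamma_{n-1,n}^2;\mathcal A]\le C\Big(\frac1{p^2}+\frac{ne_{n-2}}{p^3}\Big).$$
The columns are exchangeable, so
$$e_n\le Cn/p+C(n/p)^2\max(e_{n-1},e_{n-2}).$$
Induction on $n$ proves the lemma as long as $C(n/p)^2\le1/2$. ∎

**Proof of Lemma 5.1.** Fix $n$ and put $a_p=\mathrm E\operatorname{tr}(ASA)=\mathrm E\|ZA\|_F^2/p$. We show that adding one row to $X$ contracts $a_p$, up to an error of order $n/p$.

*Step 1: identities.* Differentiating the integral that defines $L_p$ gives $ZA=\mathrm E[O^*s(X)\mid Z]$. Hence
$$a_p\le Cn,\qquad WA=\mathrm E[X^*s(X)\mid W].\tag{5.6}$$
Let $x\in\mathbb R^n$ be the last row of $X$. By exchangeability of the rows,
$$\mathrm E[xx^*\mid W]=S,\qquad\mathrm E[s(x)x^*\mid W]=AS.\tag{5.7}$$
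Put $W'=W-xx^*$ and $A'=A_{p-1}(W')$. Both are independent of $x$.

*Step 2: exceptional events.* Fix $\varepsilon\le\varepsilon_0/5$, to be chosen in Step 5, and let $p/n$ be large in terms of $\varepsilon$. By (5.3), both $\|S-I\|$ and $\|X^*s(X)\|/p$ are at most $\varepsilon$ outside an event of probability exponentially small in $p$. By (5.6) and Markov's inequality, the complement of
$$\mathcal E=\{\|S-I\|\le\varepsilon,\ \|A\|\le3\varepsilon\}$$
also has exponentially small probability. The same holds for the corresponding event $\mathcal E'$ for $W'$.

These complements contribute at most $C_\varepsilon/p$ to each expectation below, because the variables involved have polynomially bounded moments. Indeed, $\|A\|_F\le C\|W^{-1}\|\operatorname{tr}W$ by (5.6), so it suffices to bound $\mathrm E\|W^{-1}\|^k$ for fixed $k$, and likewise for $W'$.

The number $1/(W^{-1})_{bb}$ is the squared distance from $X_b$ to the span of the other columns. It is at least $|\Pi X_b|^2$, where $\Pi$ has $2k+1$ orthonormal rows orthogonal to those columns and does not depend on $X_b$. By Cauchy–Binet, some maximal minor of $\Pi$ is at least $p^{-(2k+1)/2}$ in absolute value. So $\Pi X_b$ has conditional density at most $(\sqrt p\|\rho\|_\infty)^{2k+1}$. Since $|y|^{-2k}$ is locally integrable on $\mathbb R^{2k+1}$, the required polynomial bound follows.

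*Step 3: the posterior of one row.* By the formula for the Wishart density, the conditional density of $x$ given $W$ is
$$\pi(x)\propto\prod_bh(x_b)\,(1-\lambda)_+^{(p-n-2)/2}L_{p-1}(W-xx^*),\qquad\lambda=x^*W^{-1}x.$$
Therefore
$$\nabla\log\pi=s(x)-S^{-1}x-\eta,\qquad\eta=A'x+r,\qquad r=\frac{\lambda-(n+2)/p}{1-\lambda}S^{-1}x.\tag{5.8}$$
For fixed $W$, this gradient is $O(1/(1-\lambda))$, since $\|W'^{-1}\|\le\|W^{-1}\|/(1-\lambda)$. Thus $\sqrt\pi$ is Lipschitz with compact support when $p-n\ge6$. We may apply (5.2) and integrate by parts without boundary terms.

We claim that
$$\mathrm E|r|^2\le C_\varepsilon n/p.\tag{5.9}$$
By the Sherman–Morrison formula, $\lambda=t/(1+t)$ with $t=x^*W'^{-1}x$. On $\mathcal E'$, conditionally on $W'$, the variable $t$ has mean $\operatorname{tr}W'^{-1}$ and variance at most $Cn/p^2$. Also
$$|\operatorname{tr}W'^{-1}-\operatorname{tr}W^{-1}|\le\|W'^{-1}\|\le2/p.$$
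So $\lambda$ is within $C_\varepsilon\sqrt n/p$ in $L^2$ of a function of $W$. The best such function is $\mathrm E[\lambda\mid W]$, which equals $n/p$ by (5.7). Hence $\mathrm E(\lambda-n/p)^2\le C_\varepsilon n/p^2$. On $\mathcal E\cap\mathcal E'$ we have $|x|^2=\|W-W'\|\le3\varepsilon p$ and $\lambda\le1/3$. This proves (5.9).

*Step 4: a projection identity.* Integration by parts gives $\mathrm E[\nabla\log\pi\;x^*\mid W]=-I$. By (5.7) and (5.8), this says that
$$\mathrm E[(\eta-Ax)x^*\mid W]=0.$$
Thus $Ax$ is the conditional projection of $\eta$ onto the linear functions of $x$. Projections of scores are used in a similar spirit by Johnson and Barron [17].

By independence, $\mathrm E|A'x|^2=\mathrm E\|A'\|_F^2\le a_{p-1}/(1-\varepsilon)+C_\varepsilon/p$. Together with (5.9), this gives
$$\mathrm E|\eta-Ax|^2=\mathrm E|\eta|^2-a_p\le\frac{1+\varepsilon}{1-\varepsilon}a_{p-1}-a_p+C_\varepsilon\frac np.\tag{5.10}$$

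*Step 5: contraction.* Work on $\mathcal E$ and let $K=S^{-1}-I$. Both $\|K\|$ and $\|K+A\|$ are at most $\varepsilon_0$. By (5.8),
$$\nabla\log\frac{d\pi}{d\mu_{K+A}}=Ax-\eta.$$
Couple $x\sim\pi$ and $x'\sim\mu_{K+A}$ optimally, and write
$$xx^*-x'x'^*=(x-x')x^*+x'(x-x')^*.$$
Any two random vectors satisfy $\|\mathrm Eab^*\|_F^2\le\mathrm E|a|^2\,\|\mathrm Ebb^*\|$. Using (5.7), Lemma 5.2 and (5.2), we obtain
$$\|S-\chi(K+A)\|_F^2\le C\,\mathrm E[|\eta-Ax|^2\mid W].$$
On the other hand, (5.4) gives
$$\|A\|_F\le C\big(\|\chi(K+A)-S\|_F+\|S-\chi(K)\|_F\big).$$
Square, take expectations, and use Lemma 5.3 and (5.10). The result is
$$a_p\le C_1\Big(\frac{1+\varepsilon}{1-\varepsilon}a_{p-1}-a_p\Big)+C_\varepsilon\frac np,$$
where $C_1$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that
$$\vartheta=\frac{C_1}{1+C_1}\cdot\frac{1+\varepsilon}{1-\varepsilon}<1.$$
Then $a_p\le\vartheta a_{p-1}+Cn/p$ for all $p\ge c'n$, for some $c'=c'(\rho)$. If $p\ge2c'n$, we iterate $\lfloor p/2\rfloor$ times and use (5.6) to get
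$$a_p\le Cn\vartheta^{\lfloor p/2\rfloor}+Cn/p\le C'n/p.\qquad∎$$

**Proof of Theorem 2.1.** Constants may now also depend on $c,\tau,M,\delta$. In the Haar model, $Y=\Sigma^{1/2}Z$, where $Z=VU^*X$ is independent of $V$ and has the law considered in Lemma 5.1. The posterior of $V$ therefore has density proportional to $e^\Phi$ relative to Haar measure, with
$$\Phi=-\tfrac12\operatorname{tr}(Y^*\Sigma^{-1}Y)+\log L_p(Y^*\Sigma^{-1}Y).$$

Put
$$r_j=\frac{d^2\sigma_j}{d^2-\sigma_j},\qquad G=\sum_{j\notin\mathcal J}r_jv_jv_j^*,\qquad Q=I-P.$$
Then $\psi_n=d^2+\operatorname{tr}G/n$. Assumption 2 gives $|r_j|\le C\min(d^2,\sigma_j)$ and $|\psi_n|\le Cd^2$.

Fix $i\in\mathcal J$. For $j\notin\mathcal J$, let $\partial_j$ be the derivative along the rotation of columns $i$ and $j$, so that $\partial_jv_i=v_j$ and $\partial_jv_j=-v_i$. Then
$$\partial_j\Sigma^{-1}=-r_j^{-1}(v_iv_j^*+v_jv_i^*),\qquad\partial_j\Phi=r_j^{-1}v_j^*Y(I-A)Y^*v_i.$$
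These rotations preserve Haar measure, so $\mathrm E[\partial_j\varphi+\varphi\,\partial_j\Phi\mid Y]=0$ for smooth $\varphi$.

Let $w,z$ be vectors depending only on $Y$. Take $\varphi=r_j(w^*v_i)(z^*v_j)$ and sum over $j\notin\mathcal J$:
$$\mathrm E\big[w^*Gz-\operatorname{tr}G\,(w^*v_i)(z^*v_i)+(w^*v_i)\,z^*QY(I-A)Y^*v_i\;\big|\;Y\big]=0.$$
Since $QYY^*v_i=nBv_i-d^2PZZ^*v_i$, this becomes
$$n\,\mathrm E\big[(w^*v_i)\,z^*(\psi_nI-B)v_i\mid Y\big]=\mathrm E\big[w^*Gz-d\,(w^*v_i)\,z^*\Sigma^{1/2}e\mid Y\big],\tag{5.11}$$
where
$$e=P(ZZ^*-nI)v_i+QZAZ^*v_i.$$

Given $U$ and $V$, each of the $m$ coordinates of the first term of $e$ is a sum of $n$ independent centered variables of bounded variance. For the second term, $v_i$ is uniform and independent of $Z$. By Lemma 5.1 and Step 2 of its proof,
$$\mathrm E|ZAZ^*v_i|^2=p^{-1}\mathrm E\|ZAZ^*\|_F^2\le\mathrm E\big[\|S\|\,\|ZA\|_F^2\big]\le Cn.$$
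Hence $\mathrm E|e|^2\le Cn$.

Next, let $U_1,V_1$ consist of the first $M$ columns of $U,V$, and let $D_1$ be the corresponding block of $D$. Outside an event of probability at most $Ce^{-n/C}$, we have $\|X\|\le C\sqrt n$, and the least singular value of $X^*U_1$ is at least $\sqrt n/2$. Then every $y\in\mathbb R^p$ satisfies
$$\tfrac12\sqrt n\,|D_1V_1^*y|\le|Y^*y|+C\sqrt n\,|y|,$$
and consequently
$$\Sigma\preceq C(I+B).\tag{5.12}$$

Now let $w=w(Y)$ have norm at most one and lie in the span of those $f_j$ with $j\notin\mathcal I$ and $l_j\le\Lambda$. Let $z$ be the vector in this span with $(\psi_nI-B)z=w$. Put $\omega=\min(1,\Lambda/d^2)$. For these indices,
$$|l_j-\psi_n|\ge\delta d^2,\qquad1+l_j\le\min(2\Lambda,\,C|l_j-\psi_n|).$$
So $|z|\le C/d^2$, and under (5.12),
$$d^2|\Sigma^{1/2}z|^2\le C\omega,\qquad|w^*Gz|\le C\min\big(d^2|z|,\ |\Sigma^{1/2}w|\,|\Sigma^{1/2}z|\big)\le C\omega.$$
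When (5.12) fails, both quantities are still bounded by a power of $n$. Since $\omega\ge n^{-1/\tau}$, that event contributes at most $C\omega$ to the expectation of the right side of (5.11).

Put $a=n\,\mathrm E(w^*v_i)^2$. By (5.11) and Cauchy–Schwarz, $a\le C\omega+C\sqrt{a\omega}$, so $a\le C\omega$. Summing over $i\in\mathcal J$ gives
$$\mathrm E|Pw|^2\le C\omega/n.\tag{5.13}$$

Finally, condition on any auxiliary randomness used by $\hat P$. Gram–Schmidt gives vectors $w_1,\dots,w_m$, each of norm one or zero, that are orthogonal to each other and to $\{f_j:j\in\mathcal I\}$. Together with these $f_j$, they span a space containing the range of $\hat P$. Thus
$$\operatorname{tr}\hat PP\le\sum_{j\in\mathcal I}\|\xi_j\|^2+\sum_{k=1}^m|Pw_k|^2.$$
Apply (5.13) to each $w_k$ multiplied by the indicator that $l_j\le\Lambda$ for all $j\notin\mathcal I$. The choice $\Lambda=\infty$ gives (2.1). ∎

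### 5.3. Proof of Corollary 2.3

We use the following consequence of the exact separation theorem [3], derived as in the proof of [4, Theorem 4.1]. Under Assumptions 1–4, along every deterministic sequence $T_n$, the eigenvalues $l_i$ with $i\in\mathcal J$ converge to $\psi(d^2)$. With probability tending to one, no other $l_i$ lies in a sufficiently small fixed neighborhood of that point.

Since $\psi_n\to\psi(d^2)$, it follows that $\sup_T\Pr_T(\mathcal I\ne\mathcal J)\to0$ for small $\delta$. Markov's inequality and (2.1) now give (2.2) in the Haar model. For the deterministic version, choose $T_n$ at which the expectation in (2.1) is at most its Haar average. The last assertion follows from Slutsky's lemma and the portmanteau theorem. ∎

### 5.4. Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** Constants here depend only on $\rho$ and $\tau$, and not on $c$. Matrix errors are in operator norm. The finitely many exceptional events have probability $o(1)$, uniformly in $T$, and the loss is bounded by one.

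The function $g$ is odd, with $g'$ and $g''$ bounded. Integration by parts gives
$$\mathrm E\,xg(x)=0,\qquad\mathrm Eg'(x)=1,\qquad\mathrm Eg(x)^2=\frac1{I_\rho-1}.\tag{5.14}$$
Write $R=\hat T^{-1}T=I+N$, so that $\hat x=Rx$ for a column $x$ of $X$. Let $\theta\le\|N\|$ be the largest Euclidean norm of a row of $N$.

*Step 1: initialization.* Half-spaces in $\mathbb R^p$ have VC dimension $p+1$. By the VC bound [23, Theorem 8.3.23] and the bounded differences inequality, their empirical probabilities on the first batch are uniformly within $C\sqrt{p/n_0}\le Cc^{3/8}$ of their true values. The true $T$ is a candidate in the minimization. Hence, for every row $r$ of $R$, the law of $r^*x$ is within $Cc^{3/8}$ of $\rho$ in Kolmogorov distance. Also $\|R\|,\|R^{-1}\|\le1/\tau$.

The law $\rho$ is even, non-Gaussian and determined by its moments. It therefore has a nonzero cumulant of some even order $q\ge4$. The variables $r^*x$ are uniformly sub-Gaussian, so their cumulants approach those of $\rho$ as $c\to0$, uniformly in $p$. Thus $|r|^2\to1$ and $\sum_ir_i^q\to1$, which forces $r$ to approach a signed coordinate vector.

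Distinct rows approach distinct coordinates, because $\|R^{-1}\|\le1/\tau$. We may replace $(T,X)$ by $(T\Pi^{-1},\Pi X)$ for a signed permutation $\Pi$ determined by the first batch. This changes neither the data, nor $\Sigma$, nor the conditional law of the later batches. We may thus assume that $\theta\le\theta_0(c)$, where $\theta_0(c)\to0$ as $c\to0$.

*Step 2: the corrections.* Condition on the previous batches. Taylor expansion in $x_j$ gives, for $j\ne i$,
$$\mathrm E\,g(\hat x_i)x_j=N_{ij}\,\mathrm Eg'(\hat x_i)+O(N_{ij}^2),\qquad\mathrm Eg'(\hat x_i)=1+O(\theta).$$
Expansion around $x_i$ gives
$$\mathrm E\,g(\hat x_i)x_i=(1+\kappa)N_{ii}+O(\theta^2).$$
The matrix $(N_{ij}^2)$ has row sums at most $\theta^2$ and column sums at most $\|N\|^2$. By the Schur test,
$$\mathrm E\,g(\hat x)x^*=N+\kappa\operatorname{diag}N+O(\theta\|N\|).$$
Since $\operatorname{diag}(RR^*-I)=2\operatorname{diag}N+O(\theta^2)$, we obtain
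$$\mathrm E\hat S=RR^*,\qquad\mathrm E\hat\Psi=NR^*+O(\theta\|N\|).\tag{5.15}$$

The vectors $Rx$ and $g(Rx)$ are odd Lipschitz functions of $x$, and hence sub-Gaussian. By (5.3), $\hat S$ and $\hat\Psi$ are within $Cc^{3/8}$ of their means. Therefore
$$\hat\Psi\hat S^{-1}R=N+O(\theta\|N\|+c^{3/8}),$$
and the update satisfies
$$\|N_{\rm new}\|\le C(\theta\|N\|+c^{3/8}).$$
For small $c$, the first update makes $\|N\|$ as small as we wish. Each later update then gives $\|N_{\rm new}\|\le\|N\|/2+Cc^{3/8}$. After $k$ updates, $\|N\|\le Cc^{3/8}$. The last batch has size $n_1\ge(1-Cc^{1/8})n$.

*Step 3: the last batch.* By (5.15), $\mathrm E\Theta=RR^*+O(c^{3/4})$. By (5.3), the matrix $\Delta=\Theta-\mathrm E\Theta$ has norm at most $C\sqrt c$. Since $\Sigma=\hat TRR^*\hat T^*$,
$$\hat\Sigma-\Sigma=T\Delta T^*+O(c^{3/4}).$$
Put $u=T^*v/d$ and $K=d(d^2I-\Sigma)^+T$, where $+$ denotes the pseudoinverse. Then $|u|=1$, $\|K\|\le C$ and $\|K\|_F^2=nb_n$. First-order perturbation of a simple, separated eigenvalue gives
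$$\big(1-\langle\hat v,v\rangle^2\big)^{1/2}\le|K\Delta u|+Cc^{3/4}.\tag{5.16}$$

The matrix $\Delta$ is the centered average of $n_1$ independent copies of $\Omega(\hat x)$, where
$$\Omega(y)=(1-\alpha)yy^*+\alpha\big(g(y)y^*+yg(y)^*\big)-\alpha\kappa\operatorname{diag}(yy^*).$$
So $\mathrm E|K\Delta u|^2\le n_1^{-1}\mathrm E|K\Omega(\hat x)u|^2$.

We now replace $\hat x$ by $x$. If $a$ is the identity or $g$, then
$$\|a(\hat x)-a(x)\|_{L^4}\le C\sqrt p\,\|N\|,\qquad\|u^*(a(\hat x)-a(x))\|_{L^4}\le C\|N\|.$$
The first bound follows from the Lipschitz property. The second follows from (5.1): the variable is centered, and its gradient has norm at most $C\|N\|+C(\sum_iu_i^2(Nx)_i^2)^{1/2}$. Hölder's inequality now gives
$$\|(\Omega(\hat x)-\Omega(x))u\|_{L^2}\le C\sqrt p\,\|N\|.$$

By (5.14), each off-diagonal entry of $\Omega(x)$ has second moment
$$\beta=(1-\alpha)^2+\frac{2\alpha^2}{I_\rho-1}=\frac2{1+I_\rho}.$$
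By sign symmetry, $\mathrm E\,\Omega_{ij}\Omega_{i'j'}$ vanishes unless each index occurs an even number of times. Hence, for bounded real numbers $\beta_1,\beta_2$,
$$\mathrm E\,\Omega(x)uu^*\Omega(x)=\beta I+\beta_1uu^*+\beta_2\operatorname{diag}(uu^*).$$
It follows that $\mathrm E|K\Omega(x)u|^2=\beta nb_n+O(1)$.

Substituting these bounds into (5.16) shows that the risk is at most
$$\big((1+Cc^{1/8})\sqrt{\beta b_n}+Cc^{3/4}\big)^2+o(1).$$
Since $b_n\ge c/C$ for large $n$, the theorem follows. ∎

**Proof of Corollary 3.2.** The overlap of PCA converges in probability to $\nu$ along every deterministic sequence $T_n$ [22, Corollary 2.4]. Its risk therefore tends to $1-\nu$, uniformly over $\mathcal T$. This gives $\limsup\mathcal R_n\le1-\nu$. For $c>c_0(\rho)$, Corollary 2.3 and the boundedness of the loss give the matching lower bound.

For the second part, direct calculation gives
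$$1-\nu=\frac{c\int d^2t\,(d^2-t)^{-2}\,dH(t)}{1+c\int t\,(d^2-t)^{-1}\,dH(t)}.$$
The numerator is $\lim b_n$ and the denominator is $1+O(c)$. Now apply Theorem 3.1. ∎

## 6. Conclusion

For smooth, symmetric, light-tailed entries and large $p/n$, the overlaps studied in [22] are optimal up to $O(1/n)$ among all estimators, when the singular vectors of $T$ are unknown. For small $p/n$, a simple spike and a well-conditioned $T$, each non-Gaussian law in the class permits a strictly smaller first-order risk.

The constants $c_0$ and $c_1$ given by the proofs do not match, and we have not shown that a single threshold separates the two regimes. Skewed and heavy-tailed entries, which [22] allows, are not covered by our lower bound. Example 4.3 shows that extending the Haar-averaged bound to them will require some regularity of the density.

## References

1. S. Amari and J.-F. Cardoso. Blind source separation: semiparametric statistical approach. *IEEE Trans. Signal Process.* 45 (1997).
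2. A. Auddy and M. Yuan. Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.* 53 (2025).
3. Z. Bai and J. W. Silverstein. Exact separation of eigenvalues of large dimensional sample covariance matrices. *Ann. Probab.* 27 (1999).
4. Z. Bai and J. Yao. On sample eigenvalues in a generalized spiked population model. *J. Multivariate Anal.* 106 (2012).
5. J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33 (2005).
6. J. Baik and J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97 (2006).
7. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
8. Z. Bao, X. Ding, J. Wang and K. Wang. Statistical inference for principal components of spiked covariance matrices. *Ann. Statist.* 50 (2022).
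9. J. Barbier, F. Camilli, J. Ko and K. Okajima. On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974.
10. R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276 (2019).
11. A. Birnbaum, I. M. Johnstone, B. Nadler and D. Paul. Minimax bounds for sparse PCA with noisy high-dimensional data. *Ann. Statist.* 41 (2013).
12. S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* (2018). arXiv:1509.03258.
13. T. T. Cai, Z. Ma and Y. Wu. Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* 41 (2013).
14. A. Chen and P. J. Bickel. Efficient independent component analysis. *Ann. Statist.* 34 (2006).
15. A. El Alaoui and J. Gaitonde. Bounds on the covariance matrix of the Sherrington–Kirkpatrick model. *Electron. Commun. Probab.* 29 (2024).
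16. D. Jiang and Z. Bai. Generalized four moment theorem and an application to CLT for spiked eigenvalues of high-dimensional covariance matrices. *Bernoulli* 27 (2021).
17. O. Johnson and A. Barron. Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields* 129 (2004).
18. I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29 (2001).
19. J. H. Jung, H. W. Chung and J. O. Lee. Detection of signal in the spiked rectangular models. arXiv:2104.13517.
20. D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17 (2007).
21. A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46 (2018).
22. Z. Pu, X. Zhang, J. Hu and Z. Bai. The asymptotic properties of the extreme eigenvectors of high-dimensional generalized spiked covariance model. arXiv:2405.08524.
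23. R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
24. M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. *Ann. Inst. Henri Poincaré Probab. Stat.* 58 (2022).
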